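\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\tP}{\widetilde P}
\newcommand{\hS}{\widehat S}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Minimax NDCG Rates for Softmax Approximation\\ with Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ranking-Generalizable (\textbf{RG}) losses of Pu et al.\ replace the Softmax (\textbf{SM}) loss by its second-order expansion at zero. They are consistent with DCG, but their guarantee for rank-$K$ matrix factorization with $M$ contexts, $N$ objects and $n$ clicks decays only as $n^{-1/(d+2)}$, where $d\ge K(M+N)$. We determine the optimal guarantee. For rank-$K$ click distributions and $n\ge 2K(M\log^2K+N)$, the minimax NDCG regret is, up to absolute constants,
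\[
\frac{1}{\log^2K}\sqrt{\frac{KM}{n}}+\frac{1}{\log^2N}\sqrt{\frac{KN}{n}}.
\]
This is one case of a formula that also covers NDCG@$k$, Recall@$k$ and MRR, whose rates do not depend on $N$. One estimator attains all of these rates. The original \textbf{RG} estimator does not: with bounded embedding dimension, its worst-case regret has order $\sqrt{MN/n}/\log^2N$, even at rank two. Expanding \textbf{SM} at the clipped popularity of the objects and reweighting the contexts gives a polynomial-time estimator that is optimal for Recall@$k$ and MRR and within $O(\log K)$ of optimal for NDCG. A refinement in Hellinger distance, which is not computationally efficient, removes the last factor.
\end{abstract}

\section{Introduction}

Recommendation, retrieval and link prediction all require ranking a large collection of objects for each of many contexts, usually from clicks alone. Quality is measured by position-sensitive metrics such as Normalized Discounted Cumulative Gain (\textbf{NDCG}), while training minimizes a surrogate such as the Softmax (\textbf{SM}) loss. To avoid the cost of the partition function, \citet{pu2025} expand \textbf{SM} to second order at zero. The resulting losses, \textbf{RG$^2$} and \textbf{RG$^\times$}, can be optimized over matrix factorization (\textbf{MF}) models by Alternating Least Squares (\textbf{ALS}). Their main theorem bounds the DCG regret by a constant times the square root of the excess \textbf{RG$^2$} risk. Combining it with a covering argument, they obtain a finite-sample DCG guarantee whose estimation term decays as $n^{-1/(d+2)}$, where $d=K(M+N)\log(16eM/K)$.

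Two questions remain. \textit{First}, how small can the ranking regret be under a low-rank model? Ranking may be easier than estimating the click distribution, so optimal estimation rates do not settle this. \textit{Second}, does minimizing an \textbf{RG} loss attain that regret? The expansion at zero treats all objects equally, although the counts of popular objects have much larger variance than the others.

We answer both questions under the assumption, made in the consistency analysis of \citet{pu2025}, that the Bayes-optimal scorer lies in the model. We make no assumption on incoherence, eigenvalue gaps or the marginal distributions. Table~\ref{tab:rates} summarizes the results for NDCG.

\begin{table}[htbp]
\centering
\caption{NDCG guarantees for rank-$K$ click distributions. The ranges of the parameters are given in the cited statements.}
\label{tab:rates}
\small
\begin{tabular}{ll}
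\toprule
\textbf{Method} & \textbf{Guarantee}\\
\midrule
\textbf{RG} at zero \citep{pu2025} & estimation term $\propto n^{-1/(d+2)}$\\[2pt]
$\ell_1$ estimation \citep{jain2020} & $\sqrt{K(M+N)/n}$ times a logarithm\\[2pt]
\textbf{RG} at zero, bounded dimension (Thm.~\ref{thm:zero}) & $\Theta\big(\sqrt{MN/n}/\log^2N\big)$\\[2pt]
Recentered \textbf{RG} (Thm.~\ref{thm:rg}) & $O\big(\sqrt{KM/n}/\log K+\sqrt{KN/n}/\log^2N\big)$\\[2pt]
Minimax (Cor.~\ref{cor:rates}) & $\Theta\big(\sqrt{KM/n}/\log^2K+\sqrt{KN/n}/\log^2N\big)$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We determine the minimax regret of low-rank ranking up to absolute constants, above an explicit sample size, for every convex discount and every discount cut off at $k\le N/4$ (Theorem~\ref{thm:minimax}). This is our main result.
\item We extend the consistency theorem to every expansion point, with its exact constant (Proposition~\ref{prop:consistency}). We then show that the expansion at zero loses a polynomial factor in sample size (Theorem~\ref{thm:zero}).
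\item We give a recentered \textbf{RG} estimator that runs in polynomial time, keeps the closed-form \textbf{ALS} updates, and removes this polynomial loss (Theorem~\ref{thm:rg}).
\end{itemize}

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. All proofs are in Appendix A.

\section{Related Works}

\subsection{Consistency}
\citet{cossock2006} bounded DCG regret by regression error, and the consistency theorem of \citet{pu2025} builds on their inequality. \citet{ravikumar2011} characterized NDCG-consistent surrogates through Bregman divergences, and \citet{calauzenes2013} proved regret bounds for order-preserving losses. More recently, \citet{pu2026a} compared the consistency, bias and variance of the Softmax family, including \textbf{RG}, and \citet{pu2026b} studied regret transfer between metrics. These works do not identify the smallest regret attainable from $n$ clicks.

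\subsection{Low-Rank Estimation}
\citet{jain2020} learn a rank-$K$ distribution to $\ell_1$ error $\epsilon$ from $O(K(M+N)\epsilon^{-2}\log^2(K/\epsilon))$ samples and show that $\Omega(K(M+N)\epsilon^{-2})$ are needed; see also \citet{chhor2024}. Since $\ell_1$ error bounds ranking regret, this gives the strongest earlier guarantee that we know for NDCG in our model. The Frobenius bounds of \citet{mcrae2019} and \citet{tang2026} depend on the largest row or column mass, which may be of constant order. \citet{negahban2018} study parameter recovery in a different model, with bounded low-rank logits.

Several of our ingredients come from this literature. Scaling counts by their marginals is the basis of correspondence analysis and is used by \citet{jain2020} and \citet{tang2026}. \citet{he2016} use popularity weights in \textbf{ALS}. \citet{le2017} and \citet{jain2020} control sparse noise by Grothendieck--Pietsch factorization, and the latter also enlarge the fitted rank and limit the influence of small sets of rows. Our reweighting of contexts adapts the telescoping argument of \citet{cohen2019} for John ellipsoids.

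For Hellinger estimation we use the local entropy method of \citet{lecam1973} and \citet{birge1983}. \citet{compton2026} bound the local entropy of mixtures of a fixed dictionary without logarithmic factors. We need such a bound for bilinear families. Our proof combines the random separation argument of \citet{dudley1978} with the sign-pattern bound of \citet{warren1968}, which \citet{srebro2004} applied to low-rank matrices.

\section{Preliminaries}

Throughout, $N\ge4$, $2\le K\le\min\{M,N\}$, and $\log$ has base two. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $D_a=\diag(a)$.

\subsection{Ranking from Clicks}
We observe $n$ independent context--object pairs $(x_i,y_i)$ from a probability matrix $P\in\R^{M\times N}$. Repeated pairs are counted with multiplicity. Let $\mu$ and $q$ be the context and object marginals, $P_x$ the $x$-th row, and $p_x=P_x/\mu_x$. Their empirical versions carry a tilde. Let $\mathcal P_K$ be the set of probability matrices of rank at most $K$. Thus $P\in\mathcal P_K$ exactly when the Bayes-optimal scorer $p_x(y)$ is a rank-$K$ \textbf{MF} model.

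\begin{definition}
A \emph{discount} is a nonconstant sequence $c_1\ge\dots\ge c_N$, extended by $c_i=c_N$ for $i>N$. A ranking $\pi$ puts object $y$ at position $\pi(y)$, and $c_\pi=(c_{\pi(y)})_y$. The regret of $\pi$ for a vector $p$, and that of a family of rankings $(\pi_x)_x$, are
\[
\reg_c(p,\pi)=\max_\sigma\langle c_\sigma-c_\pi,p\rangle,\qquad
\Reg_c=\sum_x\reg_c(P_x,\pi_x).
\]
We write $\Reg_c(S)$ when $\pi_x$ sorts the scores $S_x$ in decreasing order, with ties broken arbitrarily. The \emph{minimax regret} is $\mathfrak R_n(c)=\inf\sup_{P\in\mathcal P_K}\E\Reg_c$, where the infimum is over all randomized ranking procedures.
\end{definition}

The discount $c_i=1/\log(1+i)$ gives DCG. This equals NDCG here, because each test example has one relevant object. Setting $c_i=0$ for $i>k$ gives NDCG@$k$. The discounts $\one\{i\le k\}$ and $1/i$ give Recall@$k$ and MRR.

Let $\reg_k$ denote the regret for Recall@$k$. If $\sigma$ sorts $p$ and $\pi$ sorts $s$, then summation by parts and the rearrangement inequality give
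\begin{align}
\reg_c(p,\pi)&=\sum_{k<N}(c_k-c_{k+1})\reg_k(p,\pi),\label{eq:layer}\\
\reg_c(p,\pi)&\le\langle c_\sigma-c_\pi,p-s\rangle.\label{eq:basic}
\end{align}

\subsection{Complexity of a Discount}
The rates depend on how much the discount drops when the position doubles.

\begin{definition}
For $j\ge0$ let $A_j=c_{2^j}-c_{2^{j+1}}$. Define
\begin{gather*}
\Omega=\sum_j2^jA_j^2,\qquad
\Omega_K=\max\Big\{\sum_jk_jA_j^2:\ k_j\in\{0,\dots,2^j\},\ \sum_jk_j\le K\Big\},\\
\Lambda_m=\sum_{i\le m}(c_i-c_N)^2,\qquad
\Gamma=\sum_j\min\big\{A_j,\sqrt{\Omega_K/K}\big\},\qquad
L=\max\{i:c_i>c_N\}.
\end{gather*}
Let $J=\lfloor\log N\rfloor-2$. The discount is \emph{regular} if $A_j\le4A_J$ for all $j>J$.
\end{definition}

Convex discounts are regular, since they satisfy $A_{j+1}\le2A_j$ and $A_j=0$ for $j>J+2$. Discounts with $L\le N/4$ are also regular. For every discount, Minkowski's inequality gives the Hardy-type bound
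\begin{equation}\label{eq:hardy}
\Lambda_N\le\sum_j2^j\Big(\sum_{t\ge0}A_{j+t}\Big)^2\le\Big(\sum_{t\ge0}2^{-t/2}\Big)^2\Omega\le12\,\Omega.
\end{equation}
In particular, $\|c_\sigma-c_\pi\|^2\le2\Lambda_N\le24\,\Omega$ for all $\sigma$ and $\pi$.

\section{Theoretical Results}

We first derive the \textbf{RG} losses at a general expansion point and find their consistency constants. We then show that the choice of this point changes the sample complexity of \textbf{MF}, and finally determine the minimax rate.

\subsection{Taylor Expansion at a General Point}
Let $b$ be a positive probability vector and write the logits as $\ln b+z$. Up to an additive constant, the second-order expansion of \textbf{SM} at $z=0$ is the second of the losses
\[
\ell^{2}_b(z,y)=-z_y+\frac12\sum_{y'}b_{y'}(1+z_{y'})^2,\qquad
\ell^{\times}_b(z,y)=\ell^2_b(z,y)-\frac12\langle b,z\rangle^2.
\]
The first omits the interaction term. We rank by $s=b\circ(\one+z)$ for $\ell_b^2$, and by $s=b\circ(\one+z-\langle b,z\rangle\one)$ for $\ell_b^\times$. For $b=\one/N$ these are the \textbf{RG$^2$} and \textbf{RG$^\times$} losses of \citet{pu2025}, and $s$ has the same order as $z$.

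\subsection{Consistency}

\begin{proposition}\label{prop:consistency}
Let $\mathcal E$ be the excess risk of $\ell_b^2$ or $\ell_b^\times$ over its unrestricted minimum. The smallest constants for which $\Reg_c\le C\sqrt{\mathcal E}$ holds for all distributions and scores are given, respectively, by
\[
C_2^2=2\max_v\sum_yb_yv_y^2,\qquad
C_\times^2=2\max_v\sum_yb_y\big(v_y-\langle b,v\rangle\big)^2,
\]
where $v$ ranges over the differences $c_\sigma-c_\pi$. For $b=\one/N$, both right-hand sides equal $\frac2N\sum_i(c_i-c_{N+1-i})^2$.
\end{proposition}

For NDCG and $b=\one/N$ the exact constant has order $1/\log^2N$, whereas the inequality used by \citet{pu2025} gives order $1/\log N$. The proof, in Appendix~\ref{app:consistency}, sharpens the argument of \citet{cossock2006}.

\subsection{Instantiation with Matrix Factorization}

\subsubsection{The Expansion at Zero}
Let $\widehat O$ minimize the unregularized empirical \textbf{RG$^2$} or \textbf{RG$^\times$} risk, with $b=\one/N$, over logit matrices of rank at most $r$.

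\begin{theorem}\label{thm:zero}
If $P\in\mathcal P_K$ and $r\ge K$, then $\E\Reg_c(\widehat O)\le4\sqrt{M\Lambda_N/n}$. For NDCG this is $O(\sqrt{MN/n}/\log^2N)$.

Conversely, there is an absolute $\kappa>0$ with the following property. If $2\le r\le\kappa\min\{M^{1/4},N^{1/2}\}$ and $n\ge MN/r$, then some $P\in\mathcal P_2$ satisfies
\[
\E\Reg_{\mathrm{NDCG}}(\widehat O)\gtrsim\frac1{\log^2N}\sqrt{\frac{MN}{rn}}.
\]
\end{theorem}

The upper bound also holds with no rank constraint. For bounded $r$, the constraint therefore brings no improvement in the worst-case rate. In the example of Appendix~\ref{app:zero}, the fitted factors are spent on the noise in a few popular objects, and they miss the preferences over all the others.

\subsubsection{The Expansion at the Clipped Popularity}
We instead take
\begin{equation}\label{eq:b}
b_y=\min\big\{\max\{\tilde q_y,\,1/M\},\,1/K\big\}.
\end{equation}
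Given positive context weights $a$, put $S_{xy}=a_xb_y(1+Z_{xy})$ and consider
\begin{equation}\label{eq:objective}
-\sum_{x,y}\tP_{xy}Z_{xy}+\frac12\sum_{x,y}a_xb_y(1+Z_{xy})^2
=\frac12\sum_{x,y}\frac{(S_{xy}-\tP_{xy})^2}{a_xb_y}+\text{const}.
\end{equation}
For $a=\tilde\mu$ this is the empirical risk of $\ell_b^2$. We minimize it over $\rank S\le r$. Rescaling $b$ does not change the minimizing $S$, so $b$ need not be normalized. Algorithm~\ref{alg:rg} chooses $a$ so that no small set of contexts dominates the fit.

\begin{algorithm}[htb]
\caption{Recentered RG.}
\label{alg:rg}
\begin{algorithmic}[1]
\STATE Set $r=4K$ and define $b$ by Eq.~\eqref{eq:b}. If $r\ge M$, return $\hS=\tP$.
\STATE Set $\eta=r/(2M)$, $T=\lceil\eta^{-1}\log M\rceil$ and $a^0=\one/M$.
\FOR{$t=0,\dots,T-1$}
\STATE Form $G^t=D_{a^t}^{-1/2}\tP D_b^{-1}\tP^\top D_{a^t}^{-1/2}$.
\STATE Let $\Pi^t$ project onto $r$ leading eigenvectors of $G^t$, and let $\lambda^t$ be its $r$-th largest eigenvalue.
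\STATE Set $a_x^{t+1}=(1-\eta)a_x^t+\eta\big(\Pi^t_{xx}/(2r)+1/(2M)\big)$ for all $x$.
\ENDFOR
\STATE For the $t$ with smallest $\lambda^t$, return $\hS=D_{a^t}^{1/2}\Pi^tD_{a^t}^{-1/2}\tP$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Optimization and Complexity}
By the Eckart--Young theorem, $\hS$ minimizes Eq.~\eqref{eq:objective} for $a=a^t$. The algorithm uses $O((M/K)\log M)$ eigendecompositions. The weights have product form, so for $S=UV^\top$ the \textbf{ALS} updates are
\[
U\leftarrow\tP D_b^{-1}V(V^\top D_b^{-1}V)^{+},\qquad
V\leftarrow\tP^\top D_a^{-1}U(U^\top D_a^{-1}U)^{+}.
\]
One sweep costs $O(nK+(M+N)K^2)$. Our guarantees concern the exact minimizer.

\subsection{Generalization Analysis}
For a matrix $F$ let $\|F\|_b=\sum_x\big(\sum_yF_{xy}^2/b_y\big)^{1/2}$. The following theorem is proved in Appendix~\ref{app:rg}.

\begin{theorem}\label{thm:rg}
For every $n\ge1$ and $P\in\mathcal P_K$, Algorithm~\ref{alg:rg} satisfies
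\begin{equation}\label{eq:est}
\big(\E\|\hS-P\|_b^2\big)^{1/2}\le35\sqrt{KM/n}.
\end{equation}
For every discount,
\begin{equation}\label{eq:rgbound}
\E\Reg_c(\hS)\le50\sqrt{\frac{M\Lambda_K+K\Lambda_N}{n}}.
\end{equation}
With probability at least $1-\delta$, simultaneously for all discounts, $\Reg_c(\hS)$ is at most $O\big(\sqrt{1+\log(3/\delta)/K}\big)$ times the right-hand side of Eq.~\eqref{eq:rgbound}.
\end{theorem}

Our main theorem replaces $\Lambda_K$ by $\Omega_K$ and shows that no further improvement is possible.

\begin{theorem}[Minimax regret]\label{thm:minimax}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $n\ge2$ there is an estimator $S^\star$, independent of the discount, such that for every $P\in\mathcal P_K$ and every discount,
\[
\E\Reg_c(S^\star)\lesssim\sqrt{\frac{M\Omega_K+K\Omega}{n}}+\Gamma\,\frac{KM}{n}.
\]
\item If $c$ is regular and $n\ge n_0:=M\min\{K,2L\}+2KL$, then
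\[
\mathfrak R_n(c)\gtrsim\sqrt{\frac{M\Omega_K+K\Omega}{n}}.
\]
\end{enumerate}
Hence $\mathfrak R_n(c)\asymp\sqrt{(M\Omega_K+K\Omega)/n}$ for regular $c$ and $n\ge\max\{n_0,K^2M\Gamma^2/\Omega_K\}$.
\end{theorem}

The estimator $S^\star$ runs Algorithm~\ref{alg:rg} on half of the sample. It uses the other half to refine the scores of the objects with $\tilde q_y>1/M$ in Hellinger distance. We have no polynomial-time implementation of this refinement. The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{corollary}\label{cor:rates}
Let $k\le N/4$ and $m=\min\{K,k\}$.
\begin{enumerate}[label=(\roman*)]
\item For NDCG and $n\ge2K(M\log^2K+N)$,
\[
\mathfrak R_n\asymp\frac1{\log^2K}\sqrt{\frac{KM}n}+\frac1{\log^2N}\sqrt{\frac{KN}n}.
\]
\item For NDCG@$k$ and $n\ge2K(M\log^2K+k)$,
\[
\mathfrak R_n\asymp\frac1{\log^2(1+m)}\sqrt{\frac{mM}n}+\frac1{\log(1+k)}\sqrt{\frac{m(M+k)}n}.
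\]
\item For all $n\ge1$, Recall@$k$ has $\mathfrak R_n\asymp\min\{1,\sqrt{m(M+k)/n}\}$, and MRR has $\mathfrak R_n\asymp\min\{1,\sqrt{M/n}\}$.
\end{enumerate}
Algorithm~\ref{alg:rg} attains (iii) and is within a factor $O(\log K)$ of (i) and (ii). It attains (i) when $N/\log^4N\ge M/\log^2K$, and it attains (ii) when $k\le K^2$.
\end{corollary}

The rates in (ii) and (iii) do not involve $N$. They cannot be obtained from a worst-case $\ell_1$ estimation bound, since that error stays of constant order until $n$ has order $KN$.

\section{Conclusion}
For a low-rank click distribution, the optimal ranking regret is governed by the dyadic drops of the discount. The \textbf{RG} losses are consistent at every expansion point, but the choice of point changes their sample complexity by a polynomial factor. The expansion at the clipped popularity, with reweighted contexts, is minimax optimal for Recall@$k$ and MRR. After a refinement step it is also optimal for NDCG.

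We leave open whether the remaining factor $\log K$ can be removed in polynomial time, and what the exact NDCG rate is below the sample size in Corollary~\ref{cor:rates}. Our results assume an exactly low-rank distribution, and we have not evaluated the estimators empirically.

\appendix
\section{Proofs of the Theoretical Results}

\subsection{Proof of Proposition~\ref{prop:consistency}}\label{app:consistency}
By Jensen's inequality it suffices to consider one context, with click distribution $p$. Completing the square shows that $\ell_b^2$ has excess risk $\mathcal E=\frac12\sum_y(s_y-p_y)^2/b_y$. Since $\ell_b^\times(z,y)=\ell_b^2(z-\langle b,z\rangle\one,y)$, the same formula holds for $\ell_b^\times$, with $s$ ranging over the vectors that sum to one.

For $v=c_\sigma-c_\pi$, put $\bar v=v$ in the first case and $\bar v=v-\langle b,v\rangle\one$ in the second. In both cases $\langle v,p-s\rangle=\langle\bar v,p-s\rangle$. Eq.~\eqref{eq:basic} and Cauchy--Schwarz give the upper bounds.

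For sharpness, take a maximizing pair $\sigma,\pi$ and a small $t>0$. Set
\[
s=\frac{1-t\langle b,\bar v\rangle}{N}\one,\qquad p=s+t\,b\circ\bar v.
\]
Then $p$ is a probability vector and $s$ is admissible. An arbitrarily small perturbation of $s$ with zero sum induces $\pi$. Since $\langle v,\one\rangle=0$, the regret is at least $\langle v,p\rangle=t\sum_yb_y\bar v_y^2$, while $\mathcal E=\frac{t^2}2\sum_yb_y\bar v_y^2$. This proves sharpness.

The formula for uniform $b$ follows from the rearrangement inequality. For NDCG it is $O(\log^{-4}N)$ by Eq.~\eqref{eq:hardy}, because $A_j\lesssim(j+1)^{-2}$. The terms with $i\le N/4$ give the matching lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
Let $n_x=n\tilde\mu_x$ and $s_x=(\one+\widehat O_x)/N$. Let $Y$ have rows $\sqrt{n_x}(\tilde p_x-\one/N)$, indexed by the observed contexts. Minimizing \textbf{RG$^2$} means that the matrix $\widehat Y$ with rows $\sqrt{n_x}(s_x-\one/N)$ is a best rank-$r$ approximation of $Y$. Thus $\widehat Y=\Pi Y$, where $\Pi$ projects onto $r$ leading eigenvectors of $YY^\top$.

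The rows of $\widehat Y$ sum to zero, and centering the rows of a matrix does not increase its rank. On the observed contexts, the \textbf{RG$^\times$} minimizers are therefore the same up to row shifts. It suffices to treat \textbf{RG$^2$}.

\paragraph{Upper bound.}
The matrix with rows $Np_x-\one^\top=p_x(NI-\one\one^\top)$ has rank at most $K$. Comparing $\widehat O$ with it gives
\[
\E\sum_x\tilde\mu_x\|s_x-p_x\|^2\le4\,\E\sum_x\tilde\mu_x\|\tilde p_x-p_x\|^2\le4M/n.
\]
The regret for $p_x$ is at most $\sqrt{2\Lambda_N}\|s_x-p_x\|$, and also at most $c_1-c_N\le\sqrt{\Lambda_N}$. Since $\E\|\tilde\mu-\mu\|_1\le\sqrt{M/n}$, we obtain $\E\Reg_c\le(2\sqrt2+1)\sqrt{M\Lambda_N/n}$.

\paragraph{The example.}
Until the last line of the proof, hidden constants do not depend on $\kappa$, which we take sufficiently small. Choose $t\in\{r+1,r+2\}$ so that $N-t=2w$ is even. There are $t$ popular objects and two groups $G_+,G_-$ of $w$ objects each. Let $v$ equal $\pm1$ on $G_\pm$ and zero elsewhere. Give $\lceil M/2\rceil$ contexts the type $u_x=1$ and equal shares of mass $3/4$. The other contexts have $u_x=-1$ and equal shares of mass $1/4$. Put
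\[
p_x(y)=\frac1{2t}\ \text{ for popular }y,\qquad
p_x(y)=\frac{1+\epsilon u_xv_y}{4w}\ \text{ otherwise},\qquad
\epsilon^2=\frac{8\kappa wM}{rn}\le4\kappa.
\]
Then $P\in\mathcal P_2$, and the popular objects have the largest probabilities.

With probability at least $0.9$, we have $\|\tilde\mu-\mu\|_1\le10\sqrt{M/n}\le10\kappa$. Condition on contexts $x_1,\dots,x_n$ with this property. Since $\mu_x\ge1/(2M)$, at least $M/2$ contexts are observed. Also $\bar u:=\sum_x\tilde\mu_xu_x\in[1/4,1]$.

Set $e_x=\sqrt{\tilde\mu_x}$, $f_x=e_x(u_x-\bar u)$ and $\hat v=v/\|v\|$. Then $\|e\|=1$, $\|f\|\le1$, $e\perp f$, and
\[
Y=\sqrt n\,e\,m^\top+\beta f\hat v^\top+W,\qquad
\beta^2=\frac{n\epsilon^2}{8w}=\frac{\kappa M}r,
\]
where $m=\sum_x\tilde\mu_xp_x-\one/N$. The rows $W_x=\sqrt{n_x}(\tilde p_x-p_x)$ are independent and centered, with covariance $\Sigma_x=D_{p_x}-p_xp_x^\top$. Each is a normalized sum of independent centered vectors of squared norm at most two, so $\E\|W_x\|^4\le12$. Hence $\E\|W^\top W-\sum_x\Sigma_x\|_F^2\le12M$. Moreover, $\E\|W^\top f\|^2\le1$. With conditional probability at least $0.8$,
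\begin{equation}\label{eq:event}
\Big\|W^\top W-\sum_x\Sigma_x\Big\|\le11\sqrt M,\qquad\|W^\top f\|^2\le10.
\end{equation}
We work on this event.

\paragraph{The fit misses the types.}
The vectors $z$ that are supported on the popular objects and sum to zero form a space of dimension at least $r$. On it, $Yz=Wz$ and $z^\top\Sigma_xz=\|z\|^2/(2t)$. The $r$-th singular value of $Y$ therefore satisfies $\sigma_r(Y)^2\ge M/(4t)-11\sqrt M\gtrsim M/r$. It follows that
\[
\|\Pi f\|^2\le\|Y^\top f\|^2/\sigma_r(Y)^2\lesssim(\beta^2+1)\,r/M\lesssim\kappa.
\]
Next, Eq.~\eqref{eq:event} gives $\|W\|^2\lesssim M/r$, and $\|(I-\Pi)Y\|\le\sigma_2(Y)\le\beta+\|W\|$. Thus $\sqrt n\,\|m\|\,\|(I-\Pi)e\|\le2(\beta+\|W\|)$. The popular coordinates give $\|m\|^2\gtrsim1/r$, so
\[
\|(I-\Pi)e\|^2\lesssim M/n\le\kappa.
\]
Finally, the restriction $W_G$ of $W$ to $G=G_+\cup G_-$ satisfies
\[
\|\Pi W_G\|_F^2\le r\|W_G\|^2\le r\big(M/(2w)+11\sqrt M\big)\lesssim\kappa\beta^2.
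\]
These three estimates show that, on the columns in $G$,
\[
\widehat Y=g\one^\top+\beta\bar u\,e\hat v^\top+R,\qquad\|R\|_F^2\lesssim\kappa\beta^2,
\]
for some vector $g$. Up to a constant depending on $x$, the score $s_x(y)$ on $G$ equals $\epsilon\bar uv_y/(4w)+R_{xy}/\sqrt{n_x}$.

\paragraph{The regret.}
Call $y\in G$ exceptional for $x$ if $|R_{xy}|/\sqrt{n_x}\ge\epsilon/(16w)$. The $\tilde\mu$-average number of exceptional objects is $O(\kappa w)$. The observed contexts of type $-1$ with at most $w/4$ exceptional objects therefore have $\mu$-mass at least $1/4-O(\kappa)\ge1/8$.

Such a context prefers $G_-$, but every nonexceptional object of $G_+$ is ranked above every nonexceptional object of $G_-$. Let $t+3w/4\le k\le t+w$. If the first $k$ positions contain a nonexceptional object of $G_-$, they contain at least $3w/4$ objects of $G_+$. Otherwise they contain at least $k-t-w/4\ge w/2$ objects of $G_+$. The optimal first $k$ positions contain none, so $\reg_k\ge\frac w2\cdot\frac{\epsilon}{2w}=\epsilon/4$.

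There are at least $w/4$ such $k$, and each has $c_k-c_{k+1}\gtrsim1/(N\log^2N)$. Eq.~\eqref{eq:layer} gives $\E\Reg\gtrsim\epsilon/\log^2N$. Fixing $\kappa$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rg}}\label{app:rg}
We use the Grothendieck--Pietsch factorization in the following form, with its sharp constant rounded up to $8/5$.

\begin{lemma}[see \citealp{le2017}]\label{lem:gp}
For every $E\in\R^{M\times N}$ there is a probability vector $a^*$ with $EE^\top\preceq\tau(E)D_{a^*}$, where $\tau(E)=\frac85\max_{u\in\{\pm1\}^M}\|E^\top u\|^2$.
\end{lemma}

The vector $a^*$ depends on the unobserved noise. The next lemma shows that the weights found by the algorithm serve equally well.

\begin{lemma}\label{lem:det}
If $\rank P^\circ\le2K$ and $E=(\tP-P^\circ)D_b^{-1/2}$, then $\|\hS-P^\circ\|_b^2\le156K\tau(E)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(E)$. If $\tau=0$ then $\hS=\tP=P^\circ$, so assume $\tau>0$. Suppose first that $r<M$.

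The range of $\Pi^t$ has a subspace of dimension $r/2$ orthogonal to the columns of $D_{a^t}^{-1/2}P^\circ$. Every unit vector $w$ in it satisfies
\[
\lambda^t\le w^\top G^tw=\|E^\top D_{a^t}^{-1/2}w\|^2\le\tau\sum_xw_x^2\,a_x^*/a_x^t.
\]
Put $g_x^t=\big(\Pi_{xx}^t/(2r)+1/(2M)\big)/a_x^t$. Summing over an orthonormal basis of the subspace gives
\begin{equation}\label{eq:lambda}
\lambda^t\le\frac{2\tau}r\sum_x\frac{a_x^*\Pi^t_{xx}}{a_x^t}\le4\tau\sum_xa_x^*g_x^t.
\end{equation}
Each $a^t$ is a probability vector with entries at least $1/(2M)$. Hence $\eta g_x^t\le1$. Since also $\eta\le1/2$,
\[
a_x^{t+1}/a_x^t=1-\eta+\eta g_x^t\ge(1-\eta)(1+\eta g_x^t)\ge2^{\eta(g_x^t-2)}.
\]
Multiplying over $t$ and using $a_x^T/a_x^0\le M$ yields $\frac1T\sum_tg_x^t\le3$ for every $x$. By Eq.~\eqref{eq:lambda}, the selected iterate has $\lambda^t\le12\tau$.

Write $a$ for its weights. The residual $R=(\tP-\hS)D_b^{-1/2}$ then satisfies $RR^\top\preceq12\tau D_a$. If $r\ge M$, this holds with uniform $a$, because $R=0$.

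In either case, $F=(\hS-P^\circ)D_b^{-1/2}=E-R$ has rank at most $6K$. It satisfies $FF^\top\preceq D_\alpha$ for $\alpha=2\tau a^*+24\tau a$. By Cauchy--Schwarz,
\[
\Big(\sum_x\|F_x\|\Big)^2\le\Big(\sum_x\alpha_x\Big)\|D_\alpha^{-1/2}F\|_F^2\le26\tau\cdot6K.\qedhere
\]
\end{proof}

\paragraph{The noise.}
Condition on the objects $y_1,\dots,y_n$. This fixes $b$ and makes the columns of $\tP$ independent. The conditional mean of $\tP$ is $\bar P_{xy}=P_{xy}\tilde q_y/q_y$, which still has rank at most $K$. Here and below, terms with a zero marginal are read as zero.

Fewer than $K$ columns have $\tilde q_y>1/K$. Let $P^\circ$ equal $\tP$ on those columns and $\bar P$ elsewhere, so that $\rank P^\circ\le2K$. Define $E$ as in Lemma~\ref{lem:det}.

Fix $u\in\{\pm1\}^M$. The coordinates of $E^\top u$ are independent and centered, and they vanish when $\tilde q_y>1/K$. By Hoeffding's lemma, the others are sub-Gaussian with variance proxies $\nu_y=\tilde q_y/(nb_y)$. Eq.~\eqref{eq:b} gives $\nu_y\le1/n$ and $\sum_y\nu_y\le M/n$. A variable $\xi$ with variance proxy $\nu$ satisfies $\E e^{\lambda\xi^2}\le(1-2\lambda\nu)^{-1/2}$ for $0\le2\lambda\nu<1$. Therefore
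\[
\E\exp\big(\tfrac n4\|E^\top u\|^2\big)\le\prod_y(1-n\nu_y/2)^{-1/2}\le\prod_y2^{n\nu_y/2}\le2^{M/2}.
\]
Summing over $u$ gives
\begin{equation}\label{eq:mgf}
\E\exp\big(5n\tau(E)/32\big)\le2^{3M/2}.
\end{equation}
By Jensen's inequality, $\E\tau(E)\le6.7M/n$. Lemma~\ref{lem:det} now gives $(\E\|\hS-P^\circ\|_b^2)^{1/2}\le33\sqrt{KM/n}$.

\paragraph{The remaining error.}
Let $\Delta_1=\sum_x\|\tP_x-P_x\|$ and $\Delta_2=\sum_x\|\bar P_x-P_x\|$. By Eq.~\eqref{eq:b},
\[
\|P^\circ-P\|_b\le\sqrt K\,\Delta_1+\sqrt M\,\Delta_2.
\]
Cauchy--Schwarz gives $\E\Delta_1^2\le M\,\E\|\tP-P\|_F^2\le M/n$, and
\[
\E\Delta_2^2\le\sum_{x,y}\frac{\E(\bar P_{xy}-P_{xy})^2}{\mu_x}\le\frac1n\sum_{x,y}\frac{P_{xy}^2}{\mu_xq_y}\le\frac Kn.
\]
For the last step, $D_\mu^{-1/2}PD_q^{-1/2}$ has rank at most $K$. Its operator norm is at most one, because $\E[f(x)g(y)]^2\le\E f(x)^2\,\E g(y)^2$. This proves Eq.~\eqref{eq:est}.

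\paragraph{The regret.}
We have $b_y\le\min\{\tilde q_y,1/K\}+1/M$. The first summands are at most $1/K$ and add up to at most one. Hence $\sum_yb_y(c_{\sigma(y)}-c_N)^2\le\Lambda_K/K+\Lambda_N/M$ for every $\sigma$. Eq.~\eqref{eq:basic} gives
\[
\Reg_c(\hS)\le\sqrt{2(\Lambda_K/K+\Lambda_N/M)}\;\|\hS-P\|_b,
\]
which proves Eq.~\eqref{eq:rgbound}.

Changing one observation changes each $\Delta_i$ by at most $2/n$. Apply the bounded differences inequality to both, and Markov's inequality to Eq.~\eqref{eq:mgf}. Since $K\le M$, this gives $\|\hS-P\|_b^2\lesssim M(K+\log(3/\delta))/n$ with probability at least $1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}\label{app:upper}
For nonnegative arrays write $\hel(p,s)=\|\sqrt p-\sqrt s\|_2$, taken entrywise. We need a regret bound in terms of $\hel$ and an estimator that is accurate in $\hel$.

\begin{lemma}\label{lem:transfer}
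Suppose $A_j\le\gamma$ for all $j$. If $p,s\in\R_+^N$ and $\pi$ sorts $s$, then
\[
\reg_c(p,\pi)\le22\gamma\sqrt{\|p\|_1+\|s\|_1}\;\hel(p,s)+(c_1-c_N)\,\hel(p,s)^2.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ sort $p$, and put $v=c_\sigma-c_\pi$ and $w_y=\min\{p_y,s_y\}$. We have
\[
|p_y-s_y|=2\sqrt{w_y}\,|\sqrt{p_y}-\sqrt{s_y}|+(\sqrt{p_y}-\sqrt{s_y})^2.
\]
By Eq.~\eqref{eq:basic} and Cauchy--Schwarz, it suffices to prove $\sum_yw_yv_y^2\le112\gamma^2(\|p\|_1+\|s\|_1)$.

For $i\le m$ we have $c_i-c_m\le\gamma(2+\log(m/i))$. Thus
\[
\sum_{i\le m}(c_i-c_m)^2\le\gamma^2m\int_0^1\big(2+\log(1/z)\big)^2dz\le14\gamma^2m.
\]
For $t\in2^{\mathbb Z}$, let $m_t$ count the objects with $\max\{p_y,s_y\}\ge t$. An object with $t\le w_y<2t$ is among the first $m_t$ positions of both $\sigma$ and $\pi$. For it, $v_y^2\le(c_{\sigma(y)}-c_{m_t})^2+(c_{\pi(y)}-c_{m_t})^2$. These objects therefore contribute at most $56\gamma^2tm_t$ to $\sum_yw_yv_y^2$. Finally, $\sum_ttm_t\le2\sum_y\max\{p_y,s_y\}$.
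\end{proof}

The next lemma uses two published results.
\begin{itemize}[leftmargin=*]
\item \citep{warren1968} For $m\ge d$, any $m$ real polynomials of degree at most two in $d$ variables take at most $(8em/d)^d$ sign patterns in $\{\pm1\}^m$.
\item (\citealp{lecam1973,birge1983}; see \citealp[Ch.~32]{pw2025}) Let $\mathcal Q$ be a family of distributions and $d'\ge1$. Suppose that, for every $\delta>0$, each Hellinger ball of radius $\delta$ in $\mathcal Q$ is covered by at most $e^{d'}$ balls of radius $\delta/2$. Then some estimator based on $n$ samples has $\sup_{Q\in\mathcal Q}\E\,\hel(\widehat Q,Q)^2\lesssim d'/n$.
\end{itemize}

\begin{lemma}\label{lem:entropy}
Let $\mathcal Q$ be a family of distributions on a finite set, contained in the image of a polynomial map of degree at most two on $\R^d$. Then some estimator has $\sup_{Q\in\mathcal Q}\E\,\hel(\widehat Q,Q)^2\lesssim d/n$.
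\end{lemma}

\begin{proof}
Fix $Q^0\in\mathcal Q$ and $\delta>0$. Take $T$ elements of $\mathcal Q$ within distance $\delta$ of $Q^0$, with pairwise distances greater than $\delta/2$. A maximal separated set is a cover, so it suffices to show $\ln T\lesssim d$. We construct a random hyperplane that separates any two of these elements with constant probability.

\emph{Step 1: a substitute for the Hellinger distance.} Define the even convex function
\[
\Psi(\Delta)=\sum_z\Big(\sqrt{(Q_z^0)^2+\Delta_z^2}-Q_z^0\Big).
\]
Its $z$-th term lies between $\Delta_z^2/(2Q_z^0+|\Delta_z|)$ and twice that quantity. Let $Q\ne Q'$ be two of the chosen elements. Since $2Q_z^0+|Q_z-Q_z^0|\ge Q_z+Q_z^0$,
\begin{equation}\label{eq:psiup}
\Psi(Q-Q^0)\le4\,\hel(Q,Q^0)^2\le4\delta^2.
\end{equation}
Where $Q_z+Q_z'<Q_z^0/16$, we have $Q_z+Q_z'\le(\sqrt{Q_z^0}-\sqrt{Q_z})^2/9$. These coordinates contribute at most $\delta^2/9$ to $\hel(Q,Q')^2$. On the others, $2Q_z^0+|Q_z-Q_z'|\le33(Q_z+Q_z')$. Therefore
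\begin{equation}\label{eq:psilow}
\Psi(Q-Q')\ge\frac1{33}\Big(\frac14-\frac19\Big)\delta^2\ge\frac{\delta^2}{240}.
\end{equation}

\emph{Step 2: a random hyperplane.} Let $\tau_z$ be the time at which a Brownian motion with drift $Q_z^0$ first reaches $\delta^{-2}$. Its Laplace transform is
\[
\E e^{-\lambda\tau_z}=\exp\Big(-\delta^{-2}\big(\sqrt{(Q_z^0)^2+2\lambda}-Q_z^0\big)\Big).
\]
Let $g_z$ be standard Gaussian variables, with all $\tau_z$ and $g_z$ independent. The random linear functional $Z(\Delta)=\sum_z\sqrt{\tau_z}\,g_z\Delta_z$ has characteristic function $\varphi_\Delta(t)=\exp(-\Psi(t\Delta)/\delta^2)$.

By convexity and Eq.~\eqref{eq:psiup}, $1-\varphi_{Q-Q^0}(t)\le4|t|$ for $|t|\le1$. Apply the truncation inequality $\Pr(|Z|>2/u)\le u^{-1}\int_{-u}^u(1-\varphi)$ with $u=1/64$. It gives
\[
\Pr\big(|Z(Q-Q^0)|>128\big)\le1/16,
\]
and the same holds for $Q'$. By convexity and Eq.~\eqref{eq:psilow}, $\varphi_{Q-Q'}(960)\le e^{-4}$. Since $1-\cos z\le\frac1{32}+2\cdot\one\{|z|>1/4\}$,
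\[
\Pr\big(|Z(Q-Q')|>1/3840\big)\ge0.47.
\]
With probability at least $1/3$, the values $Z(Q-Q^0)$ and $Z(Q'-Q^0)$ thus lie in $[-128,128]$ and differ by more than $1/3840$. Let $\theta$ be independent and uniform on this interval. The affine function $Z(\,\cdot-Q^0)-\theta$ has opposite signs at $Q$ and $Q'$ with probability at least $\rho=1/(3\cdot3840\cdot256)$.

\emph{Step 3: counting.} Draw $m=\max\{d,\lceil2\rho^{-1}\ln T\rceil\}$ independent copies of this function. Almost surely none vanishes at a chosen element. The probability that some pair is never separated is at most $\binom T2e^{-\rho m}<1$. Hence some realization gives $T$ distinct sign patterns.

Composed with the parametrization, the $m$ functions are polynomials of degree at most two. Warren's bound gives $T\le(8em/d)^d$. For $\zeta=(\ln T)/d$ this implies $\zeta\le\ln\big(8e(1+2\zeta/\rho)\big)$, so $\zeta=O(1)$.
\end{proof}

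\paragraph{The estimator.}
Compute $\tilde q$, $b$ and $\hS$ from the first $\lfloor n/2\rfloor$ observations. Let $H=\{y:\tilde q_y>1/M\}$, so that $|H|<M$. Merge all objects outside $H$ into one. The merged distribution has rank at most $K$ and at most $M$ columns. It can be written as $UV^\top$ with at most $2KM$ parameters.

Conditionally on the first half, apply Lemma~\ref{lem:entropy} to the remaining observations to obtain $\widehat Q$. Let $\hel_H$ be the Hellinger distance restricted to the columns in $H$. Define $S^\star$ as a minimizer, over all $M\times N$ probability matrices, of
\[
\Phi(S)=\|S-\hS\|_b+\hel_H(S,\widehat Q).
\]
The triangle inequality gives $\epsilon:=\|S^\star-P\|_b+\hel_H(S^\star,P)\le2\Phi(P)$. By Eq.~\eqref{eq:est} and Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:eps}
\E\epsilon^2\lesssim KM/n.
\end{equation}

\paragraph{The regret.}
Put $\gamma=\sqrt{\Omega_K/K}$, and call a scale $j$ large if $A_j>\gamma$. The definition of $\Omega_K$ forces $\sum_{j\text{ large}}2^j<K$. Consequently $\sum_{j\text{ large}}2^jA_j^2\le\Omega_K$.

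Write $c=c_N+c'+c''$. Here $c'$ keeps the decrements $c_k-c_{k+1}$ for which $\lfloor\log k\rfloor$ is large, $c''$ keeps the others, and both vanish at $N$. By Eq.~\eqref{eq:layer}, $\Reg_c=\Reg_{c'}+\Reg_{c''}$. Since $b_y\le1/K$, Eqs.~\eqref{eq:basic} and~\eqref{eq:hardy} applied to $c'$ give
\[
\Reg_{c'}(S^\star)\le\sqrt{24\,\Omega_K}\sum_x\|S_x^\star-P_x\|\le\sqrt{24}\,\gamma\epsilon.
\]

For $c''$, let $P'$ equal $P$ on $H$ and $S^\star$ elsewhere, and let $\pi_x$ sort $S_x^\star$. By Eq.~\eqref{eq:hardy}, $\reg_{c''}(\cdot,\pi_x)$ is $\sqrt{24\,\Omega}$-Lipschitz. Since $b_y=1/M$ outside $H$,
\[
\Reg_{c''}(S^\star)\le\sqrt{24\,\Omega/M}\;\epsilon+\sum_x\reg_{c''}(P_x',\pi_x).
\]
The dyadic drops of $c''$ are at most $\gamma$, and $c_1''-c_N''\le\Gamma$. Moreover $\hel(P',S^\star)\le\epsilon$, and the total masses of $P'$ and $S^\star$ add up to at most three. By Lemma~\ref{lem:transfer} and Cauchy--Schwarz, the last sum is at most $22\sqrt3\,\gamma\epsilon+\Gamma\epsilon^2$. Altogether,
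\[
\Reg_c(S^\star)\lesssim\big(\sqrt{\Omega_K/K}+\sqrt{\Omega/M}\big)\epsilon+\Gamma\epsilon^2.
\]
Taking expectations and using Eq.~\eqref{eq:eps} proves part (a). \qed

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}\label{app:lower}
We apply Assouad's method at many scales simultaneously.

\begin{lemma}\label{lem:assouad}
Let $1\le U\le M$ and $0\le k_j\le2^j$, $0\le j\le J$, be integers. Suppose that $\min\{U,1+\sum_jk_j\}\le K$ and $n\ge U\sum_jk_j$. Then $\mathfrak R_n(c)\gtrsim\sqrt{UV_0/n}$, where $V_0=\sum_jk_jA_j^2$.
\end{lemma}

\begin{proof}
Assume $V_0>0$. Discard the scales with $k_j=0$ or $A_j^2<UV_0/(2n)$, which loses at most $V_0/2$. Round each remaining $k_j$ down to a power of two, and keep the best residue class of $j$ modulo three. The resulting set $\mathcal J$ has $V:=\sum_{j\in\mathcal J}k_jA_j^2\in[V_0/12,V_0]$.

\emph{The base distribution.} Divide the first $2^{\max\mathcal J+2}$ objects into consecutive blocks $B_j=(l_j,2^{j+2}]$, $j\in\mathcal J$. Then $l_j\le2^{j-1}$. Give the remaining objects probability zero, and each object of $B_j$ probability
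\[
\theta_j=\frac1Z\sum_{i\in\mathcal J,\,i\ge j}2^{(i-j)/3}\,2^{-i}k_iA_i^2.
\]
The normalizing constant satisfies $Z\le4V\sum_{t\ge0}4^{-t}\le6V$. The level $\theta_j$ falls by a factor of at least two from each block to the next. With $g_j=2^j/k_j$,
\begin{equation}\label{eq:level}
g_j\theta_j\ge\frac{A_j^2}{6V}\ge\frac U{12n}.
\end{equation}

\emph{The perturbations.} Inside $B_j$ fix $k_j$ pairs of groups, all disjoint, with $g_j$ objects in each group. Give $U$ contexts mass $1/U$ each. For each of these contexts and each pair, draw an independent uniform sign $\omega$. Add $\omega\delta_j$ to the conditional probabilities in the first group and subtract it in the second, where
\[
\delta_j^2=\frac{U\theta_j}{128\,ng_j}.
\]
By Eq.~\eqref{eq:level}, $\delta_j\le\theta_j/2$. The resulting matrix is a distribution of rank at most $\min\{U,1+\sum_jk_j\}\le K$.

Two distributions that differ in one sign have $\chi^2$ divergence at most $16g_j\delta_j^2/(U\theta_j)=1/(8n)$. By Pinsker's inequality, the corresponding samples have total variation distance at most $1/4$. Thus $|\E[\omega\phi]|\le1/8$ for each sign $\omega$ and every $[0,1]$-valued statistic $\phi$.

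\emph{The regret.} Fix one of the $U$ contexts, a scale $j\in\mathcal J$, and $2^j\le k<2^{j+1}$. Write $p_x(y)=\theta_j+\delta_jz_y$ on $B_j$. Exactly $2^j$ of the $z_y$ equal $1$, exactly $2^j$ equal $-1$, and the rest vanish. The largest sum of $k-l_j$ of them is
\[
\min\{k-l_j,\ 2^j,\ 2^{j+2}-k\}\ge2^{j-1}.
\]
Objects before $B_j$ have probability at least $\theta_j$, and objects after it have probability at most $\theta_j$. Subtracting $\theta_j$ from all probabilities leaves the regret unchanged, so
\[
\reg_k(p_x,\pi_x)\ge\delta_j\Big(2^{j-1}-\sum_{y\in B_j}z_y\one\{\pi_x(y)\le k\}\Big).
\]
The sum has expectation at most $2^{j+1}/8$. Hence $\E\reg_k\ge2^{j-2}\delta_j$. By Eqs.~\eqref{eq:layer} and~\eqref{eq:level}, the regret averaged over the signs is at least
\[
\sum_{j\in\mathcal J}2^{j-2}A_j\delta_j\ge\frac14\sum_{j\in\mathcal J}k_jA_j^2\sqrt{\frac U{768\,Vn}}=\frac14\sqrt{\frac{UV}{768\,n}}.\qedhere
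\]
\end{proof}

Let $\Omega^\circ$ and $\Omega_K^\circ$ be defined like $\Omega$ and $\Omega_K$, using only the scales $j\le J$. The two remaining scales have total multiplicity $6\cdot2^J$ and, by regularity, drops at most $4A_J$. Thus $\Omega\le97\,\Omega^\circ$ and $\Omega_K\le97\,\Omega_K^\circ\le194\,\Omega_{K-1}^\circ$.

We use only scales with $A_j>0$. These have $2^j\le L$, so $\sum_jk_j\le2L$. Apply Lemma~\ref{lem:assouad} once with $U=K$ and $k_j=2^j$, and once with $U=M$ and a maximizer for $\Omega_{K-1}^\circ$. Both choices are admissible for $n\ge n_0$. They give $\mathfrak R_n\gtrsim\sqrt{K\Omega/n}$ and $\mathfrak R_n\gtrsim\sqrt{M\Omega_K/n}$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}
Write $\gamma=\sqrt{\Omega_K/K}$. If $\Gamma\lesssim\gamma\log K$ and $n\ge KM\log^2K$, the second term of Theorem~\ref{thm:minimax}(a) is bounded by a constant times the first. The sample sizes in (i) and (ii) are also at least $n_0$.

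For NDCG, $A_j\lesssim(j+1)^{-2}$, with a matching lower bound when $2^{j+1}\le N$. Hence
\[
\Omega\asymp N/\log^4N,\qquad\Omega_K\asymp K/\log^4K,\qquad\Lambda_K\lesssim K/\log^2K.
\]
Also $\Gamma\lesssim\sum_j\min\{(j+1)^{-2},\gamma\}\lesssim\sqrt\gamma\lesssim\gamma\log K$. This gives (i).

For NDCG@$k$, the drops below $j=\lfloor\log k\rfloor$ are unchanged, that scale has $A_j\asymp1/\log(1+k)$, and later drops vanish. Hence
\[
\Omega\asymp\frac k{\log^2(1+k)},\qquad
\Omega_K\asymp\frac m{\log^2(1+k)}+\frac m{\log^4(1+m)},\qquad
\Lambda_K\lesssim\frac m{\log^2(1+m)}.
\]
If $k\le K$, then $\Gamma\le(1+\log k)\gamma$. Otherwise $\gamma\gtrsim\log^{-2}K$ and $\Gamma\lesssim\gamma+\sqrt\gamma$. In both cases $\Gamma\lesssim\gamma\log K$. Since $Mm+Kk\asymp m(M+k)$, this gives (ii).

For Recall@$k$, we have $\Omega_K\asymp\Lambda_K=m$ and $\Omega\asymp\Lambda_N=k$. Theorems~\ref{thm:rg} and~\ref{thm:minimax}(b) therefore match for $n\ge n_0$. At $n=n_0$ the lower bound is an absolute constant. It extends to smaller $n$ because $\mathfrak R_n$ is nonincreasing in $n$. For MRR, $\Lambda_N\le2$ gives the upper bound, and $\reg_c\ge\frac12\reg_1$ gives the lower bound. This proves (iii).

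The claims about Algorithm~\ref{alg:rg} follow by substituting the bounds on $\Lambda_K$, together with $\Lambda_N\le12\,\Omega$, into Eq.~\eqref{eq:rgbound}. \qed

\end{document}
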